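# Exactness of Data-driven Convex Design for Centralized Controllers of Degree at Least the Plant Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Karimi and Kammer compute a controller from frequency-response data by solving linear matrix inequalities (LMIs) formed around a stabilizing controller. Their stability condition is only sufficient and their iteration is local. Here the iterated condition is shown to be exact at a finite controller degree. The setting is a single rational, strictly proper, discrete-time multivariable plant that is regular on the unit circle, with constraints imposed at all frequencies. The controller is centralized, and its polynomial degree is at least the order of the weighted plant. A controller is stabilizing and meets an $H_\infty$ bound if and only if a finite chain of the LMIs, with the same degree and bound, joins it to a given controller with these properties. When the strict LMIs are imposed with two sufficiently small convex margins, the iteration becomes global. From any stabilizing initial controller, it reaches any prescribed level above the optimal $H_\infty$ cost in finitely many steps, and it converges to the optimal $H_2$ cost at the rate $O(1/k)$. For scalar plants, global convergence can fail at any lower degree.

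## 1. Introduction

The frequency response of a plant is easy to measure, so it is natural to optimize the coefficients of a controller directly on it. This problem is not convex, and it is commonly replaced by a sequence of convex inner approximations. This raises the question of what the approximations lose.

Linearly parametrized multivariable controllers are tuned by linearizing a quadratic matrix inequality in Saeki et al. (2010) and Boyd et al. (2016). Karimi and Kammer (2017) extend this to controllers $K=XY^{-1}$ in which both polynomial matrices are free. Let $P=Y+GX$, and let $P_c$ be the same expression for a stabilizing controller. Their main theorem states that $K$ is stabilizing if $P^*P_c+P_c^*P\succ0$ at all frequencies and three side conditions on $\det Y$ hold. The method is carried over to generalized plants in Schuchert et al. (2024), and a formulation with integral quadratic constraints is given in Spin et al. (2026). Gupta et al. (2026) use it for distributed control and note that a necessary and sufficient stability condition is still missing.

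The conservatism is known to vanish as the controller order tends to infinity. This is shown for a related scalar $H_\infty$ method in Karimi et al. (2018). It is shown for the multivariable $H_2$ and $H_\infty$ methods in Schuchert and Karimi (2023), which is the closest earlier result.

A separate line of work studies costs as functions of the state-space matrices of the controller. The full-order $H_\infty$ sublevel sets have at most two components (Hu and Zheng, 2022). Nondegenerate stationary points of the $H_\infty$ cost are globally optimal (Tang and Zheng, 2023), and the full-order LQG cost has no spurious local minima (Zheng and Tang, 2026). These results do not prevent an iteration from stalling at a degenerate controller or drifting to the stability boundary. For output estimation, Umenberger et al. (2022) obtain global convergence with a regularizer that excludes degeneracy.

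In this paper, the limit in the controller order is replaced by the condition $p\ge\nu$, where $p$ is the degree of $X$ and $Y$ and $\nu$ is the order of the weighted plant. The iterated LMIs are then necessary and sufficient for stability and $H_\infty$ performance (Theorem 2). For stability of a plant with one measured output, $2(p+\nu)$ steps suffice (Theorem 1). With two small margins, the iteration attains the optimum over controllers of all orders, to any prescribed accuracy for $H_\infty$ and in the limit for $H_2$ (Theorem 3). No minimality or nondegeneracy of the iterates is assumed. The main tool is an explicit direction of degree $p$ that improves the design and respects both margins. One margin is a truncated form of the entropy of Mustafa and Glover (1990).

The results concern one rational, strictly proper, discrete-time plant and centralized controllers, whose McMillan degree can reach $p$ times the number of measured outputs. Theorems 2 and 3 also require Assumption 1 below. Sparsity constraints, multimodel uncertainty and frequency gridding are not covered.

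## 2. Preliminaries

Transfer functions are written in $\lambda=z^{-1}$. The unit circle is $\mathbb T$, and $\int$ is the mean over $\mathbb T$. The star denotes the conjugate transpose on $\mathbb T$, extended to real rational matrices by $F^*(\lambda)=F(1/\lambda)^T$. Matrix inequalities hold at every point of $\mathbb T$ unless stated otherwise. For a Fourier series $F=\sum F_k\lambda^k$, the part with $k\ge0$ is $[F]_{\ge0}$, and similarly for other ranges. A real rational matrix is *stable* if it has no pole in $|\lambda|\le1$. It is a *unit* if its inverse is also stable.

The weighted plant is

$$
\begin{bmatrix}e\\y\end{bmatrix}=\mathbf G\begin{bmatrix}d\\u\end{bmatrix},\qquad
\mathbf G=\begin{bmatrix}G_{11}&G_{12}\\G_{21}&G\end{bmatrix},\qquad u=-Ky .
$$

Here $\mathbf G$ is real rational with McMillan degree $\nu\ge1$, and $G$ is $n\times m$ with $G(0)=0$. The closed loop is $T_{ed}=G_{11}-G_{12}K(I+GK)^{-1}G_{21}$.

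**Assumption 1 (regularity).** On $\mathbb T$, the matrix $\mathbf G$ has no pole, $G_{12}$ has full column rank and $G_{21}$ has full row rank.

This assumption is in force except where it is explicitly dropped. After scaling $d$ by a constant, we take $G_{21}G_{21}^*\succeq I$.

A *pair* is a real polynomial matrix $\Theta=[X;Y]$, with $X$ stacked above $Y$ and $Y(0)=I$. It represents $K=XY^{-1}$. The affine space of pairs of degree at most $p$ is $\mathcal P_p$. Up to the factor $z^p$, this is the parametrization of Karimi and Kammer without fixed terms.

Let $G=M^{-1}N$ be a stable left coprime factorization. A pair is *stabilizing* if

$$D=NX+MY$$

is a unit. Equivalently, $K$ internally stabilizes $G$, and $\Theta$ has full column rank in $|\lambda|\le1$. Every proper rational stabilizing controller has such a pair. The stabilizing pairs in $\mathcal P_p$ form an open set $\mathcal S_p$.

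The costs are

$$J_\infty(\Theta)=\max_{\mathbb T}\|T_{ed}\|^2,\qquad J_2(\Theta)=\int\operatorname{tr}T_{ed}T_{ed}^* .$$

Their infima over stabilizing pairs of *all* degrees are $\gamma_\star$ and $J_\star$.

The coprime factors appear only in the proofs. Multiplying them on the left by the inverse of a spectral factor of $MG_{21}G_{21}^*M^*$, we arrange that $M^*M=(G_{21}G_{21}^*)^{-1}$. Then $\|M(0)\|\le1$. Since $N(0)=0$, the matrix $M(0)$ is invertible and $D(0)=M(0)$. Jensen's formula gives, for every stabilizing pair,

$$\int\log\det D^*D=n\log\kappa,\qquad \kappa=|\det M(0)|^{2/n}\in(0,1].\tag{1}$$

Let $G=N_rM_r^{-1}$ be a stable right coprime factorization and put $B=[M_r;-N_r]$. Then $[N\ M]B=0$, and $B$ has full column rank in the closed disk. Hence $[B\ \Theta]$ is a unit whenever $\Theta$ is stabilizing. Expanding in this basis and multiplying by $[N\ M]$ shows that any other stabilizing pair satisfies

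$$\Theta'D'^{-1}=\Theta D^{-1}+BQ'\quad\text{with }Q'\text{ stable}.\tag{2}$$

## 3. Control Performance

Following Schuchert et al. (2024), put $G_{21}^+=G_{21}^*(G_{21}G_{21}^*)^{-1}$ and

$$P=G_{21}^+(Y+GX),\qquad Z=G_{11}P-G_{12}X=:W\Theta,\qquad \Lambda=G_{11}(I-G_{21}^+G_{21})G_{11}^* .$$

Note that $P^*P=D^*D$, and that $WB=-G_{12}M_r$ has full column rank on $\mathbb T$. For a stabilizing pair, $T_{ed}P=Z$ and $P(P^*P)^{-1}P^*=G_{21}^+G_{21}$. Therefore

$$T_{ed}T_{ed}^*=Z(P^*P)^{-1}Z^*+\Lambda ,\tag{3}$$

and in particular $\Lambda\preceq\gamma_\star I$. The mixed sensitivity problem is the case $P=Y+GX$, $Z=[W_1Y;W_2X]$, $\Lambda=0$.

### 3.1 $H_\infty$ performance

For $\theta\ge0$ with $\theta\Lambda\prec I$, let $\Gamma=(I-\theta\Lambda)^{-1}$ and

$$\Psi_\theta(\Theta)=P^*P-\theta Z^*\Gamma Z=\Theta^*\Pi_\theta\Theta,\qquad \Pi_\theta=[N\ M]^*[N\ M]-\theta W^*\Gamma W .$$

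By (3), a stabilizing pair has $J_\infty<\gamma$ if and only if $\Lambda\prec\gamma I$ and $\Psi_{1/\gamma}\succ0$. Linearizing $P^*P$ around a pair $\Theta_c$ gives

$$\hat\Psi_\theta(\Theta;\Theta_c)=\Psi_\theta(\Theta)-(P-P_c)^*(P-P_c)\preceq\Psi_\theta(\Theta).\tag{4}$$

By a Schur complement, $\hat\Psi_{1/\gamma}\succ0$ is the LMI of Karimi and Kammer in its generalized form:

$$\begin{bmatrix}P^*P_c+P_c^*P-P_c^*P_c&Z^*\\Z&\gamma I-\Lambda\end{bmatrix}\succ0 .\tag{5}$$

The function $\hat\Psi_{1/\gamma}$ is jointly matrix concave in $(\Theta,\gamma)$.

### 3.2 $H_2$ performance

Eliminating the slack variable from their $H_2$ problem gives the objective

$$\hat J(\Theta;\Theta_c)=\int\operatorname{tr}\big(Z\,\hat\Psi_0(\Theta;\Theta_c)^{-1}Z^*+\Lambda\big),$$

which is convex on the set $\hat\Psi_0\succ0$. By (3) and (4), it is an upper bound on $J_2(\Theta)$, with equality at $\Theta=\Theta_c$.

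### 3.3 Margins

Let $R=4^p$ and

$$\varphi(s)=\begin{cases}\log s,&0<s\le R,\\ \log R+1-R/s,&s>R,\end{cases}\qquad \Phi(\Psi)=\int\operatorname{tr}\varphi(\Psi).$$

The function $\varphi$ is concave, increasing and continuously differentiable. So is $\Phi$, and its derivative in a direction $\dot\Psi$ is $\int\operatorname{tr}\varphi'(\Psi)\dot\Psi$. Given margins $\tau,\mu\in(0,1)$, let $\mathcal M$ be the set of continuous Hermitian $n\times n$ functions with

$$\Psi\succeq\tau I,\qquad \Phi(\Psi)\ge n\log\mu .\tag{6}$$

This set is closed and convex, and it is preserved by adding a positive semidefinite function. Hence $\hat\Psi\in\mathcal M$ is a convex constraint that implies $\hat\Psi\succ0$. Every continuous positive definite function is interior to $\mathcal M$ when both margins are small enough.

## 4. Controller Design

### 4.1 Stability analysis

Part (a) below is a variant of the theorem of Karimi and Kammer without its side conditions. Part (b) is a first converse. Neither needs Assumption 1.

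**Theorem 1.** *Let $G_{21}$ have full row rank at all but finitely many points of $\mathbb T$, and let $\Theta_c$ be stabilizing.*

*(a) A pair $\Theta$ is stabilizing if, for some $\varepsilon>0$ and at all but finitely many points of $\mathbb T$,*

$$P^*P_c+P_c^*P\succeq\varepsilon P_c^*P_c .\tag{7}$$

*(b) Let $n=1$, $p\ge\nu$ and $\Theta_c\in\mathcal S_p$. Every pair in $\mathcal S_p$ is reached from $\Theta_c$ by at most $2(p+\nu)$ steps in $\mathcal P_p$, each satisfying (7) around its predecessor.*

**Proof:** (a) The matrix $F=D_c^{-1}D$ is stable, and $P=P_cF$. Outside a finite subset of $\mathbb T$, the matrix $P_c$ is finite and injective and (7) holds. At such a point, $Fx=\sigma x$ gives $2\operatorname{Re}\sigma\,|P_cx|^2\ge\varepsilon|P_cx|^2$. By continuity, all eigenvalues of $F$ have real part at least $\varepsilon/2$ on the whole circle. Thus $\det((1-t)I+tF)\ne0$ on $\mathbb T$ for $0\le t\le1$. By the argument principle, $\det F$ has no zero in the closed disk, so $D$ is a unit.

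(b) In this part only, take $N$ and $M$ to be coprime polynomials with $M(0)=1$. Let $\nu_G\le\nu$ be their largest degree and put $q=p+\nu_G$. By the Sylvester resultant theorem (Kailath, 1980), $\Theta\mapsto D$ maps $\mathcal P_p$ onto the real polynomials of degree at most $q$ with $D(0)=1$.

If such a polynomial is a unit, the Schur–Cohn recursion gives units $D^{(0)}=1,\dots,D^{(q)}=D$ with

$$D^{(k)}(\lambda)=D^{(k-1)}(\lambda)+r_k\lambda^kD^{(k-1)}(1/\lambda),\qquad |r_k|<1 .$$

On $\mathbb T$ we have $|D^{(k)}/D^{(k-1)}-1|=|r_k|$. This ratio and its inverse therefore have positive real part, which is (7) in both directions. Descend from $D_c$ to $1$, ascend to $D$, and choose any preimages of the intermediate polynomials. ∎

**Remark 1:** The LMI (5) implies (7) with $\varepsilon=1$. Under Assumption 1, the inequality $P^*P_c+P_c^*P\succ0$ on $\mathbb T$ also implies (7), by compactness. With plant poles on $\mathbb T$, the term in $\varepsilon$ is needed even under the original side conditions. For $G=\lambda/(1-\lambda)$, $G_{21}=1$, $\Theta_c=[1;1]$ and $\Theta=[0;1]$, we have $P^*P_c+P_c^*P=1$ for $\lambda\ne1$, although $K=0$ is not stabilizing.

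### 4.2 An improving direction

Throughout this subsection, $p\ge\nu$ and a level $\bar\gamma>\gamma_\star$ is fixed. The first lemma brings in the order of the plant.

**Lemma 1.** *There is $\rho\in(0,1)$, depending only on $\mathbf G$ and $\bar\gamma$, with the following property. For each $\theta\in(0,1/\bar\gamma]$, the matrix $\Pi_\theta$ is invertible on $\mathbb T$, and there is a real polynomial*

$$\chi_\theta=\prod_{i=1}^{\nu}(1-\zeta_i\lambda),\qquad|\zeta_i|\le\rho,$$

*such that the Fourier series of $\chi_\theta\Pi_\theta^{-1}$ contains only powers $\le\nu$.*

**Proof:** Choose a stabilizing pair $\Theta_1$, of any degree, with $J_\infty(\Theta_1)<\bar\gamma$. For the unit $\Xi=[B\ \Theta_1]$,

$$\Xi^*\Pi_\theta\Xi=\begin{bmatrix}\theta I&0\\0&I\end{bmatrix}
\begin{bmatrix}-(WB)^*\Gamma WB&-(WB)^*\Gamma Z_1\\-\theta Z_1^*\Gamma WB&\Psi_\theta(\Theta_1)\end{bmatrix}.$$

Consider the last factor for $(\theta,\lambda)\in[0,1/\bar\gamma]\times\mathbb T$. Its leading block is negative definite, and the Schur complement of that block is at least $\Psi_\theta(\Theta_1)\succ0$. By continuity and compactness, this factor is finite and invertible on an annulus $\rho<|\lambda|<1/\rho$ independent of $\theta$. Narrow the annulus so that $\Xi$ and $\Xi^*$ have no poles there. Then $\Pi_\theta^{-1}$ has none either.

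For a vector $v=[x;y]$ and a point of $\mathbb T$,

$$v^*\Pi_\theta v=\min_d\big\{|d|^2-\theta|G_{11}d-G_{12}x|^2:\ G_{21}d=Gx+y\big\}.$$

To see this, write $d=G_{21}^+(Gx+y)+d'$ and minimize over $d'\in\ker G_{21}$. The problem is strictly convex because $\theta\Lambda\prec I$. Its Lagrangian is

$$|d|^2-\theta|G_{11}d-G_{12}x|^2+2\operatorname{Re}\ell^*(G_{21}d-Gx-y).$$

This Hermitian form has matrix $\mathcal F^*\mathcal J\mathcal F$, where $\mathcal J$ is constant and $\mathcal F:(d,\ell,x,y)\mapsto(d,\ell,y,\mathbf G[d;-x])$ has McMillan degree $\nu$. The $(d,\ell)$ block is invertible and has Schur complement $\Pi_\theta$. Hence $\Pi_\theta^{-1}$ is a diagonal block of $(\mathcal F^*\mathcal J\mathcal F)^{-1}$.

The McMillan degree, with poles at infinity counted, is subadditive under products, invariant under inversion, and no larger for a submatrix (Kailath, 1980). So $\Pi_\theta^{-1}$ has degree at most $2\nu$. Since $\Pi_\theta^*=\Pi_\theta$, its poles are symmetric under $\lambda\mapsto1/\lambda$. At most $\nu$ of them lie in $1<|\lambda|\le\infty$.

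Let the $\zeta_i$ be the reciprocals of these poles, with multiplicity, padded with zeros. Then $\lambda^{-\nu}\chi_\theta\Pi_\theta^{-1}$ is analytic on $1\le|\lambda|\le\infty$. ∎

Define $\chi_0$ as the limit of $\chi_\theta$ along one fixed sequence $\theta\downarrow0$ on which the coefficients converge. For $\theta\in[0,1/\bar\gamma]$, write $\chi=\chi_\theta$ and $w=|\chi|^2$. Then $\chi$ is a unit, $\chi(0)=1$, and

$$(1-\rho)^{2\nu}\le w\le4^\nu\le R .\tag{8}$$

**Lemma 2.** *Let $\theta\in[0,1/\bar\gamma]$, $\Theta\in\mathcal S_p$ and $\Psi=\Psi_\theta(\Theta)\succ0$. There exist a polynomial matrix $\Delta$, with $\Theta+t\Delta\in\mathcal P_p$ for all real $t$, and a continuous Hermitian function $E$, with mean $E_0$, such that:*

*(i) $\Theta^*\Pi_\theta\Delta=wI-\Psi[E]_{\le0}$, $\ C:=w\Psi^{-1}-E\succeq0$, and $E_0\succeq I$.*

*(ii) If $C\equiv0$, then $\int\log\det\Psi\ge n\log(\kappa(1-\theta\gamma_\star))$. For fixed $\theta>0$, all pairs with $C\equiv0$ represent the same controller.*

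*(iii) For $\theta=0$, the direction $\Delta$ is continuous in $\Theta$, and*

$$\frac{d}{dt}J_2(\Theta+t\Delta)\Big|_{t=0}\le-\frac{2\,(J_2(\Theta)-J_\star)}{\|D/\chi\|_\infty^2}.$$

**Proof:** *Construction.* Write $\Pi=\Pi_\theta$, $\tilde Z=\Gamma^{1/2}Z$ and $V=\Gamma^{1/2}WB$. Let $H_2\subset L_2(\mathbb T)$ consist of the functions with only nonnegative powers. Since $V^*V\succ0$, the subspace $VH_2^m$ is closed. The orthogonal projection $\mathcal Q$ onto it is norm continuous in $\theta$. On $L_2^n$ define the operator

$$\mathcal K=\Psi+\theta\tilde Z^*\mathcal Q\tilde Z,\qquad\text{so that}\qquad\Psi\preceq\mathcal K\preceq P^*P .$$

Applying operators column by column, define $A\in L_2^{n\times n}$, $Q\in H_2^{m\times n}$ and $U$ by

$$A=\mathcal K^{-1}(\bar\chi I),\qquad VQ=-\mathcal Q\tilde ZA,\qquad U=\Theta A+BQ .$$

All three have real Fourier coefficients. From $[N\ M]B=0$ we obtain

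$$\Theta^*\Pi U=\mathcal KA=\bar\chi I,\qquad B^*\Pi U=-\theta V^*(I-\mathcal Q)\tilde ZA .\tag{9}$$

The second expression contains only negative powers, because the range of $I-\mathcal Q$ is orthogonal to $VH_2^m$. Since $[B\ \Theta]$ is a unit, $\Pi U$ contains only powers $\le0$. Now set

$$\Delta=\chi U-\Theta[\chi A]_{\le0}=\Theta[\chi A]_{>0}+\chi BQ .\tag{10}$$

*Degree.* For $\theta>0$, Lemma 1 shows that $\chi U=(\chi\Pi^{-1})(\Pi U)$ contains only powers $\le\nu$. The first expression in (10) therefore contains only powers $\le p$. The second contains only powers $\ge0$. Thus $\Delta$ is a polynomial of degree at most $p$.

For $\theta=0$, the same conclusion follows by taking the $L_2$ limit of (10) along the sequence defining $\chi_0$. Finally, $\Delta(0)=B(0)Q(0)$ has zero lower block, because $N_r(0)=0$. So $\Theta+t\Delta\in\mathcal P_p$.

*Part (i).* Put $E=U^*\Pi U\in L_1$. By (9),

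$$E=\chi A+(B^*\Pi U)^*Q .$$

The last term contains only positive powers, so $[E]_{\le0}=[\chi A]_{\le0}$. The identity in (i) now follows from (9) and (10). It shows that $[E]_{\le0}$ is continuous. Hence so is $E=[E]_{\le0}+[E]_{\le0}^*-E_0$.

For a constant vector $x$, the inequality $\mathcal K\preceq D^*D$ gives

$$x^*E_0x=\langle\mathcal K^{-1}\bar\chi x,\bar\chi x\rangle\ge\|\bar\chi D^{-*}x\|_2^2\ge|M(0)^{-*}x|^2\ge|x|^2 .$$

The second inequality keeps only the constant Fourier coefficient.

If $\theta=0$, then $A=\bar\chi\Psi^{-1}$ and $C\equiv0$. If $\theta>0$, put $U_\perp=U-\bar\chi\Theta\Psi^{-1}$. Then $\Theta^*\Pi U_\perp=0$ and $C=-U_\perp^*\Pi U_\perp$. At each point, $\Pi$ is positive definite on the $n$-dimensional range of $\Theta$ and negative definite on the $m$-dimensional range of $B$. By the law of inertia, it is negative definite on $\ker\Theta^*\Pi$. Thus $C\succeq0$, and $C\equiv0$ forces $U_\perp=0$.

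*Part (ii).* For $\theta=0$, this is (1). Let $\theta>0$ and $C\equiv0$. Then $U_\perp=0$ gives $Q=0$ and $A=\bar\chi\Psi^{-1}$. Hence $\bar\chi V^*\tilde Z\Psi^{-1}$ contains only negative powers. Put $T=\tilde ZD^{-1}$, so that $\Psi=D^*(I-\theta T^*T)D$. Right multiplication by $D^*/\bar\chi$ yields

$$\big[V^*T(I-\theta T^*T)^{-1}\big]_{\ge0}=0 .\tag{11}$$

The entropy $f(T)=\int\log\det(I-\theta T^*T)$ is strictly concave on $\theta\|T\|_\infty^2<1$. By (2), every other stabilizing pair gives $T'=T+VQ'$. By (11), the derivative of $f$ at $T$ in the direction $VQ'$ vanishes. So $T$ is the unique maximizer among stabilizing pairs. Since $T'=T$ implies $Q'=0$, the controller is unique.

If $\gamma'=J_\infty(\Theta')<1/\theta$, then (3) gives

$$T'T'^*\preceq\Gamma^{1/2}(\gamma'I-\Lambda)\Gamma^{1/2}\preceq\gamma'I .$$

Thus $f(T)\ge f(T')\ge n\log(1-\theta\gamma')$. Take the infimum over $\gamma'$ and add (1).

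*Part (iii).* For $\theta=0$, the function $A=\bar\chi(P^*P)^{-1}$ is continuous in $\Theta$, while $V$ and $\mathcal Q$ are fixed. So $\Delta$ is continuous.

With $T=ZD^{-1}$ we have $J_2=\|T\|_2^2+\int\operatorname{tr}\Lambda$ and $ZA=\bar\chi TD^{-*}$. By the second expression in (10), the derivative of $T$ along $\Delta$ is $\chi VQD^{-1}$. The derivative of $J_2$ is therefore

$$2\operatorname{Re}\langle VQ,ZA\rangle=-2\|VQ\|_2^2 .$$

Put $c=\|D/\chi\|_\infty$. For every stable $Q'$,

$$|\langle VQ',T\rangle|=|\langle VQ'D/\chi,ZA\rangle|=|\langle VQ'D/\chi,VQ\rangle|\le c\,\|VQ'\|_2\|VQ\|_2 .$$

Hence $\|T+VQ'\|_2^2\ge\|T\|_2^2-c^2\|VQ\|_2^2$. By (2), this gives $J_2-J_\star\le c^2\|VQ\|_2^2$. ∎

The direction $\Delta$ respects the margins provided that

$$\mu<\kappa\Big(1-\frac{\gamma_\star}{\bar\gamma}\Big),\qquad
\tau+\frac{n\,(1+\log(R/\mu))}{\log(1/\tau)}<\Big(\frac{1-\rho}{2}\Big)^{2\nu}.\tag{12}$$

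For each $\mu$, the second condition holds for all sufficiently small $\tau$.

**Lemma 3.** *In Lemma 2, assume also (12) and $\Psi\in\mathcal M$. Put $\dot\Psi=\Theta^*\Pi_\theta\Delta+\Delta^*\Pi_\theta\Theta$. Then:*

*(a) $\dot\Psi+b(\Psi-\tau I)\succ0$ for some $b>0$.*

*(b) Either $\int\operatorname{tr}\varphi'(\Psi)\dot\Psi>0$, or else $C\equiv0$ and $\Phi(\Psi)>n\log\mu$.*

*Consequently, $\hat\Psi_\theta(\Theta+t\Delta;\Theta)$ is interior to $\mathcal M$ for all small $t>0$.*

**Proof:** Let $x$ be a unit eigenvector of $\Psi(\lambda)$ with eigenvalue $s$. Lemma 2(i) gives

$$x^*\dot\Psi x=2w-s\,x^*(E+E_0)x=s\,x^*(w\Psi^{-1}-E_0+C)x .\tag{13}$$

(a) Let $s_1\ge\tau$ be the smallest eigenvalue of $\Psi$. Since $\varphi(s)\le1+\log R-\log^+(1/s)$, condition (6) implies

$$\int\log^+(1/s_1)\le n(1+\log(R/\mu)).$$

For $s\ge\tau$, convexity of the exponential gives $\tau/s\le\tau+\log^+(1/s)/\log(1/\tau)$. Using $0\preceq E_0\preceq\int w\Psi^{-1}$, (8) and (12), we find

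$$\tau\|E_0\|\le4^\nu\int\tau/s_1<(1-\rho)^{2\nu}\le w .$$

By (13), $x^*\dot\Psi x>0$ for every unit vector in $\ker(\Psi-\tau I)$. Compactness of $\mathbb T$ and of the unit sphere gives (a).

(b) At each point, take an orthonormal eigenbasis $x_i$ of $\Psi$, with eigenvalues $s_i$. Put $h_i=s_i\varphi'(s_i)=\min(1,R/s_i)$. If $h_i<1$, then $s_i>R\ge w$, and $E_0\succeq I$ makes $x_i^*(w\Psi^{-1}-E_0)x_i$ negative. By (13) and $C\succeq0$,

$$\operatorname{tr}\varphi'(\Psi)\dot\Psi=\sum_ih_i\,x_i^*(w\Psi^{-1}-E_0+C)x_i\ \ge\ \operatorname{tr}(w\Psi^{-1}-E_0).$$

The inequality is strict wherever some $s_i>R$. The mean of the right-hand side is $\int\operatorname{tr}C\ge0$. So the mean of the left-hand side is positive unless $C\equiv0$ and $\Psi\preceq RI$. In that case, Lemma 2(ii) and (12) give $\Phi(\Psi)=\int\log\det\Psi>n\log\mu$.

Finally, $\hat\Psi_\theta(\Theta+t\Delta;\Theta)=\Psi+t\dot\Psi+O(t^2)$ uniformly on $\mathbb T$. For $t\le1/b$,

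$$\Psi+t\dot\Psi-\tau I\succeq t\big(\dot\Psi+b(\Psi-\tau I)\big).$$

By (a) and (b), both inequalities in (6) are strict for small $t>0$. ∎

**Lemma 4.** *For $\tau>0$ and finite $c$, the set $\{\Theta\in\mathcal S_p:P^*P\succeq\tau I,\ J_2(\Theta)\le c\}$ is compact. The same holds with $J_\infty$ in place of $J_2$.*

**Proof:** By (1), $\int\log\|D\|^2\le n\log\kappa-(n-1)\log\tau$. After multiplication by a fixed common denominator, the entries of $D$ are polynomials of bounded degree. By the formulas of Jensen and Vieta, the coefficients of a polynomial $g$ of degree at most $q$ are bounded by $2^q\exp\int\log|g|$. Thus $D$ and $P$ are uniformly bounded.

Next, $Z=T_{ed}P$ is bounded in $L_2$. The identities $G_{12}X=G_{11}P-Z$ and $Y=G_{21}P-GX$ then bound $\Theta$.

By the maximum principle, $\|D^{-1}\|\le\tau^{-1/2}$ on the closed disk. Limits are therefore stabilizing. Both costs are continuous on $\mathcal S_p$, so the set is closed. ∎

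### 4.3 A necessary and sufficient condition

**Theorem 2.** *Let Assumption 1 hold, $p\ge\nu$, $\Theta_c\in\mathcal S_p$ and $\gamma>J_\infty(\Theta_c)$. A pair $\Theta\in\mathcal P_p$ is stabilizing with $J_\infty(\Theta)<\gamma$ if and only if there is a finite chain*

$$\Theta_c=\Theta_0,\ \Theta_1,\ \dots,\ \Theta_l=\Theta\quad\text{in }\mathcal P_p$$

*in which each pair satisfies (5), at level $\gamma$, around its predecessor.*

*In particular, $\Theta$ is stabilizing if and only if there is a finite chain in $\mathcal P_p$ from $\Theta_c$ to $\Theta$ with $P_{k+1}^*P_k+P_k^*P_{k+1}\succ0$ for every $k$.*

**Proof:** Sufficiency follows from Theorem 1(a) and (4). For necessity, take $\bar\gamma=\gamma$ and $\theta=1/\gamma$. We first show that the open set

$$\mathcal O=\{\Theta\in\mathcal S_p:\Psi_\theta(\Theta)\succ0\}$$

is connected.

Let $\mathcal O'$ be a component. Choose margins satisfying (12) and small enough that $\mathcal C=\{\Theta\in\mathcal O':\Psi_\theta(\Theta)\in\mathcal M\}$ is nonempty. Since $\mathcal O'$ is closed in $\mathcal O$, Lemma 4 shows that $\mathcal C$ is compact. Let $\bar\Theta$ maximize $\Phi(\Psi_\theta(\cdot))$ on $\mathcal C$.

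By Lemma 3 and (4), $\bar\Theta+t\Delta\in\mathcal C$ for small $t>0$. Maximality excludes the first alternative of Lemma 3(b), so $C\equiv0$. By Lemma 2(ii), every component therefore contains a pair representing one and the same controller $K$.

Let $\Theta_{\min}=[X_{\min};Y_{\min}]$ be a minimal polynomial basis of the column space of $[K;I]$, with column degrees $k_i$. The polynomial matrices of degree at most $p$ with columns in this space are exactly the products $\Theta_{\min}F$, where row $i$ of $F$ is a polynomial of degree at most $p-k_i$ (Forney, 1975).

Such a product is a stabilizing pair exactly when $F$ is a unit and $F(0)=Y_{\min}(0)^{-1}$. The path $F(t\lambda)$, $0\le t\le1$, preserves these conditions and the degree bounds. It joins $F$ to the constant $Y_{\min}(0)^{-1}$ without changing $K$. Hence all these pairs lie in one component, and $\mathcal O$ is connected.

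Now join $\Theta_c$ to $\Theta$ by a path in $\mathcal O$. Along it, $\Psi_\theta\succeq cI$ for some $c>0$. Subdivide the path so that $\|P_{k+1}-P_k\|_\infty^2<c$. By (4), each step satisfies (5).

For the last assertion, necessity follows by taking $\gamma$ above the costs of both endpoints. Sufficiency follows from Theorem 1(a) and Remark 1. ∎

**Remark 2:** The margins occur only in the proof, so Theorem 2 concerns the original LMIs. The exact condition is a chain of convex conditions. No single convex description of $\mathcal S_p$ is claimed.

## 5. Implementation Issues

### 5.1 Initial controller

The initial pair $\Theta_0\in\mathcal S_p$ must have $P_0^*P_0$ in the interior of $\mathcal M$. Any pair in $\mathcal S_p$ qualifies, and (12) holds as well, if first $\mu$ and then $\tau$ are taken small enough. Stable common factors in $X$ and $Y$ are allowed. For the $H_\infty$ problem, $\gamma_0$ is chosen large enough that $\Psi_{1/\gamma_0}(\Theta_0)\in\mathcal M$.

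By (1), $\kappa$ can be computed from the frequency response of $P_0$. If $\gamma_\star>0$ and the target is $\bar\gamma=(1+\epsilon)\gamma_\star$, the first condition in (12) becomes $\mu<\kappa\epsilon/(1+\epsilon)$. The value of $\gamma_\star$ is then not needed. The bound on $\tau$ depends on the plant and has not been optimized.

### 5.2 Iterative algorithm

At step $k$, one of the following convex problems is formed over $\Theta\in\mathcal P_p$:

$$\inf\ \gamma\quad\text{subject to}\quad\Lambda\prec\gamma I,\quad\hat\Psi_{1/\gamma}(\Theta;\Theta_k)\in\mathcal M,\tag{14}$$

$$\inf\ \hat J(\Theta;\Theta_k)\quad\text{subject to}\quad\hat\Psi_0(\Theta;\Theta_k)\in\mathcal M.\tag{15}$$

Both involve the plant only through its frequency response. By (4), the current iterate is feasible. The next iterate may be any feasible point that achieves at least half of the available decrease in the objective. Such a point always exists, and any exact minimizer qualifies.

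**Theorem 3.** *Let Assumption 1 hold, $p\ge\nu$ and $\bar\gamma>\gamma_\star$. Let the margins satisfy (12), and initialize as in Section 5.1. Then all iterates are stabilizing, and:*

*(a) Iteration (14) gives $J_\infty(\Theta_k)<\gamma_k<\bar\gamma$ after finitely many steps.*

*(b) Iteration (15) gives $J_2(\Theta_k)-J_\star\le c/k$ for all $k\ge1$, with $c$ independent of $k$.*

**Proof:** Feasibility implies (7) with $\varepsilon=1$, so stability follows by induction.

(a) By (4), $\Psi_{1/\gamma_k}(\Theta_k)\in\mathcal M$, and hence $J_\infty(\Theta_k)<\gamma_k$. The sequence $\gamma_k$ is nonincreasing, with limit $\gamma_\infty$. The value $v_k$ of (14) satisfies $2\gamma_{k+1}-\gamma_k\le v_k\le\gamma_k$, so $v_k\to\gamma_\infty$.

Suppose that $\gamma_\infty\ge\bar\gamma$. By Lemma 4, a subsequence of $\Theta_k$ converges to some $\bar\Theta\in\mathcal S_p$, and $\Psi_{1/\gamma_\infty}(\bar\Theta)\in\mathcal M$. Lemma 3 provides $\Theta'\in\mathcal P_p$ with $\hat\Psi_{1/\gamma_\infty}(\Theta';\bar\Theta)$ interior to $\mathcal M$.

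By continuity, there is $\gamma'<\gamma_\infty$ such that $(\Theta',\gamma')$ is feasible in (14) whenever $\Theta_k$ is close enough to $\bar\Theta$. Thus $v_k\le\gamma'$ infinitely often, which is a contradiction.

(b) The costs are nonincreasing, so the iterates stay in the set

$$\mathcal C=\{\Theta\in\mathcal S_p:P^*P\in\mathcal M,\ J_2(\Theta)\le J_2(\Theta_0)\},$$

which is compact by Lemma 4. Apply Lemmas 2 and 3 with $\theta=0$. The direction $\Delta$ is continuous on $\mathcal C$, so the strict inequalities of Lemma 3 persist near each point. A finite cover gives $t_0>0$ such that

$$\hat\Psi_0(\Theta+t\Delta;\Theta)=\Psi+t\dot\Psi\in\mathcal M\qquad\text{for all }\Theta\in\mathcal C,\ 0\le t\le t_0 .$$

By (4), $\hat J(\Theta+t\Delta;\Theta)=J_2(\Theta+t\Delta)+O(t^2)$ uniformly on $\mathcal C$. Put $\delta_k=J_2(\Theta_k)-J_\star$. Lemma 2(iii), Taylor's formula and the step rule give constants $a_1,a_2>0$ with

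$$\delta_{k+1}\le\delta_k-a_1t\delta_k+a_2t^2,\qquad0\le t\le t_0 .$$

There is nothing to prove if $\delta_0=0$. Otherwise take $t=s\delta_k$, where $s=\min(a_1/(2a_2),\,t_0/\delta_0)$. Then $\delta_{k+1}\le\delta_k-\tfrac12a_1s\,\delta_k^2$. As long as the gaps are positive, $1/\delta_k$ grows by at least $a_1s/2$ per step. Hence $\delta_k\le2/(a_1sk)$. ∎

**Remark 3:** The degree $p=\nu$ serves for every accuracy and every initial pair in $\mathcal S_\nu$; only the margins change. In (b), fixed margins cause no loss of performance. In (a), no bound on the number of steps is claimed.

## 6. Examples

### 6.1 Controller degree

Let $G=0$, $G_{12}=G_{21}=1$ and $G_{11}=\lambda^\nu$. Then $T_{ed}=\lambda^\nu-K$ and $\gamma_\star=J_\star=0$.

Form the $\nu\times\nu$ Hankel matrix from the coefficients of $\lambda,\dots,\lambda^{2\nu-1}$. For $\lambda^\nu$ it is a permutation matrix. For a stable $K$ of degree $p<\nu$ it is singular. The Hankel matrix of $T_{ed}$ therefore has norm at least one, which gives $J_\infty\ge1$ and $J_2\ge1/\nu$. Thus $p\ge\nu$ cannot be weakened in Theorem 3 for scalar plants.

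### 6.2 Weighted sensitivity without margins

Fix $p\ge6$ and $\beta>1$. For $0<r\le1$, let

$$G=\beta\lambda(1+r\lambda)^2,\qquad X_c=1,\qquad Y_c=1-G .$$

The only real zero of $Y_c$ is a simple zero $a\in(0,1/\beta)$. The product of its three zeros is $1/(\beta r^2)$, so the two conjugate zeros lie outside the closed disk. Consequently,

$$Y_o=Y_c\,\frac{1-a\lambda}{1-\lambda/a}$$

is a unit, with $Y_o(0)=1$ and $|Y_o|=a|Y_c|$ on $\mathbb T$.

Take $W_1=a/Y_o$ and $\mathbf G=[W_1;1]\,[1\ \ G]$, so that $T_{ed}=W_1(1+GK)^{-1}$. For $r<1$, Assumption 1 holds, $\nu\le6$, $P_c=1$ and $J_\infty(\Theta_c)=1$. The stable Youla parameter $(1-Y_o)/G$ gives the sensitivity $Y_o$. Hence $\gamma_\star\le a^2<\beta^{-2}$.

Suppose that a pair in $\mathcal P_p$ satisfies (5) around $\Theta_c$, even non-strictly, with $\gamma\le1$. Then

$$2\operatorname{Re}P-1\ge|Y/Y_c|^2\ge2\operatorname{Re}(Y/Y_c)-1 .\tag{16}$$

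Put $g=X-P$, a polynomial of degree at most $p+3$. Since $P-Y/Y_c=Gg/Y_c$, we have $\operatorname{Re}(Gg/Y_c)\ge0$ on $\mathbb T$.

For $r$ close enough to one, this forces $g=0$. Otherwise, normalizing $g$ and passing to a limit would give a nonzero solution at $r=1$. Multiply $Gg/Y_c$ by $(1-a\lambda)(\lambda-a)/\lambda$, which is positive on $\mathbb T$. The product is a nonzero stable function with nonnegative real part in the disk and a zero of order at least two at $-1$. This is impossible, because its leading term at $-1$ has negative real part along some ray into the disk.

Thus $X=P$ and $Y=Y_cP$, and (16) gives $|P-1|^2\le0$. The only solution is $\Theta_c$. Without margins, the iteration therefore cannot improve on a cost that exceeds $\beta^2\gamma_\star$, although $p\ge\nu$. With suitable margins, Theorem 3 applies to the same initial pair.

## 7. Conclusions

For a regular, rational, strictly proper discrete-time plant and a centralized controller, the iterated frequency-domain LMIs lose nothing once the controller degree reaches the order of the weighted plant. They characterize stability and $H_\infty$ performance exactly. With two sufficiently small convex margins, the iteration reaches any prescribed level above the $H_\infty$ optimum and converges to the $H_2$ optimum. The direction used in the proofs depends on the plant and need not preserve a sparsity pattern. The argument therefore does not extend directly to multimodel or distributed design.
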